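# Permuted Circulant Random Features for Semigroup Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Laplace features approximate a semigroup kernel on $\mathbb R_+^d$ by an inner product of $D$-dimensional vectors. The alternating circulant features of Mukuta, Ushiku, and Harada compute these vectors in $O(D\log d)$ time, but their uniform error bound needs on the order of $d^2$ features and a bounded input set. We show that feeding the input to each circulant matrix at random positions gives uniform error $\epsilon$ with $D=O(\epsilon^{-2}d\log\log d)$. The features are unbiased and need $O(D\log d)$ time and $O(D)$ memory. The bound holds on all of $\mathbb R_+^d$, for every normalized product semigroup kernel, with no moment assumption. The factor $\log\log d$ is necessary for this construction, whereas alternating features of the same cost need $\Omega(d\log d)$ dimensions. We also prove a nearly linear bound for the unmodified alternating features when enough matrices are mixed.

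## 1 Introduction

Random features replace a kernel machine by a linear model. For histograms and other nonnegative data, Yang et al. (2014) introduced the map $\Psi(x)=D^{-1/2}e^{-Wx}$, where $W$ has independent nonnegative entries. Evaluating it takes $O(Dd)$ operations.

The usual fast transforms use random signs, which destroy nonnegativity. Mukuta, Ushiku, and Harada (2018) avoided signs by mixing the columns of $m$ circulant matrices. Their Theorem 4 considers inputs with $\|x\|_2\le R_0$ and $x_j\ge r_0$. It bounds the probability that the uniform error reaches $\epsilon$ by

$$C\left(\frac{dR_0^2\,E[w^2e^{-2r_0w}]}{\epsilon^2}\right)^{\frac d{d+2}}\exp\left(-\frac{\epsilon^2D}{\alpha\,d(d+2)}\right),\tag{1}$$

where $w$ is one weight and $\alpha\in[2\epsilon/3,1]$ is a variance parameter.

For fixed $\epsilon$, the exponent in (1) stays bounded until $D$ has order $d^2$. At that size, the structured map is slower than the $O(d)$ independent features that reach the same accuracy. Moreover, for the exponential-semigroup kernel the prefactor is infinite at $r_0=0$, so histograms with empty bins are not covered.

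We remove both limitations with a map that we call *permuted circulant random features*. Put $L=\ln\ln(d+16)$. Our main result (Theorem 2) is

$$P\left[\sup_{x,y\in\mathbb R_+^d}|\langle\Psi(x),\Psi(y)\rangle-k(x+y)|\ge C\sqrt{\frac{dL}{D}}+t\right]\le e^{-t^2D/d}\qquad(t>0),\tag{2}$$

with an absolute constant $C$. Our contributions are the following.

- We prove (2) for unbiased features with $O(D\log d)$ time and $O(D)$ memory. Subsampling them gives $D=O(d/\epsilon^2)$ in $O(DL\log d)$ time.
- We show that the original alternating features have uniform error tending to zero with $m=\log_2d$ and $D=d\,\mathrm{polylog}\,d$.
- We show that, for the exponential-semigroup kernel at small constant error, permuted features need $\Theta(d\log\log d)$ dimensions. Alternating features with constant $m$ need $\Omega(d\log d)$.

## 2 Background

Let $d\ge2$, let $p_1$ be any probability distribution on $[0,\infty)$, and put
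$$k(z)=\prod_{j=1}^dE_{w\sim p_1}[e^{-wz_j}].$$
This is the kernel class of Mukuta et al. For a nonnegative $D\times d$ matrix $W$ and $\Psi(x)=D^{-1/2}e^{-Wx}$, we write $\mathrm{Err}$ for the supremum in (2).

Fix a nonincreasing, left-continuous $Q:(0,1)\to[0,\infty)$ that maps the uniform distribution to $p_1$. All our matrices have the form $W=Q(U)$, with $Q$ applied entrywise.

The symbols $C$, $c$ and $\lesssim$ involve only absolute positive constants. We use the Chernoff, Bernstein, Azuma, McDiarmid, Dudley and Sudakov–Fernique inequalities and Gaussian symmetrization in their standard forms. We also use three specific facts.

**VC bound** (Vershynin 2018, Section 8.3). For $n$ i.i.d. points from any distribution on $\mathbb R^d$, the expected supremum of the empirical error over the sets $\prod_j(a_j,\infty)$ is $O(\sqrt{d/n})$.

**Martingale bound** (cf. Freedman 1975). Let $S$ be a sum of martingale differences bounded in absolute value by $J$, and let $V$ be the sum of their conditional variances. For fixed $\lambda,H>0$,
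$$P\left[|S|>H/\lambda+\lambda e^{\lambda J}V\right]\le2e^{-H}.\tag{3}$$
This holds because $\exp(\pm\lambda S-\lambda^2e^{\lambda J}V)$ are supermartingales. The quantity $V$ may be random.

**Matrix Chernoff bound** (Tropp 2012). Let $X_b$ be independent positive semidefinite $n\times n$ matrices with $\|X_b\|\le B$ and $\|\sum_bEX_b\|\le\mu$. Then $P[\|\sum_bX_b\|\ge t\mu]\le n(e/t)^{t\mu/B}$ for $t\ge e$.

## 3 Related Work

Table 1 compares the uniform guarantees.

**Table 1:** Orders of sufficient dimension and of cost for uniform error $\epsilon$.

| Method | Dimension $D$ | Time | Memory | Inputs |
|---|---|---|---|---|
| Independent weights, VC bound | $d/\epsilon^2$ | $Dd$ | $Dd$ | all |
| Alternating, Eq. (1) | $\alpha d^2/\epsilon^2$ times a logarithm | $mD\log d$ | $mD$ | bounded |
| Alternating, Theorem 3, $m\ge C\epsilon^{-2}\ln^3(2/\epsilon)$ | $d\ln^5(dm/\epsilon)/\epsilon^2$ | $mD\log d$ | $mD$ | all |
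| Permuted, Theorem 2 | $dL/\epsilon^2$ | $D\log d$ | $D$ | all |
| Permuted and subsampled, Corollary 1 | $d/\epsilon^2$ | $DL\log d$ | $DL$ | all |

**Alternating Circulant Features.** Mukuta et al. (2018) stack $s=D/d$ independent blocks. Each block draws $m$ circulant matrices of order $d$ with i.i.d. weights. Its $j$-th column is the $j$-th column of one of these matrices, chosen independently and uniformly. This is the closest earlier work.

**Fast Fourier Features.** Le, Sarlós, and Smola (2013) combined fast transforms with random signs and a random permutation, and Yu et al. (2015) used circulant matrices. Cherapanamjeri and Nelson (2022) proved uniform bounds for Hadamard features on bounded sets. Mahabadi, Silwal, and Wagner (2026) proved nearly subgaussian pointwise bounds. These results use symmetric Gaussian or radial weights and do not cover Laplace features.

**Star Discrepancy.** Avron et al. (2016) studied random features through discrepancy. Independent points have star discrepancy $O(\sqrt{d/D})$ (Heinrich et al. 2001), and we borrow the idea of chaining over nested brackets from Aistleitner (2011). Neither exponent in the sample size $d/\epsilon^2$ can be lowered for star discrepancy (Hinrichs 2004; Dick 2026). For unions of shifted Korobov lattices, Du and Dick (2026) obtain a sample size quadratic in $d$.

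**Fast Integration Rules.** A circulant matrix times a column-selection matrix underlies the fast lattice rules of Dick et al. (2015). Toeplitz matrices with i.i.d. entries underlie the method of Dick, Goda, and Murata (2020). Our construction combines these ingredients. The contribution is the uniform analysis.

## 4 Permuted Circulant Random Features

### 4.1 Method

Let $N=2d$ and $D=sN$. Independently for each block $b=1,\dots,s$, draw

- i.i.d. uniform variables $u_b(t)\in(0,1)$ for $t\in\mathbb Z_N$, and
- an independent uniformly random injection $h_b:\{1,\dots,d\}\to\mathbb Z_N$.

Set
$$U_{(b,i),j}=u_b(i-h_b(j))\quad(i\in\mathbb Z_N),\qquad W=Q(U).$$

To apply a block to $x$, write $x_j$ at position $h_b(j)$ of a zero vector of length $N$ and convolve with $Q(u_b)$. With the FFT, all blocks together take $O(D\log d)$ arithmetic operations and $O(D)$ memory. Since $h_b$ is injective, each row of $W$ has i.i.d. entries with law $p_1$. The kernel estimate is therefore unbiased.

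### 4.2 Analysis

We first reduce the kernel error to a counting problem. We then treat the randomness of the weights, and finally that of the injections.

For $a\in[0,1]^d$, let $\hat g(a)$ be the fraction of rows of $U$ whose $j$-th entry exceeds $a_j$ for every $j$. Put
$$\mathrm{vol}(a)=\prod_j(1-a_j),\qquad \Delta=\sup_a|\hat g(a)-\mathrm{vol}(a)|.$$
Up to reflection, $\Delta$ is the star discrepancy of the rows. The following is a special case of the Koksma–Hlawka principle.

**Theorem 1.** *For every $U\in(0,1)^{D\times d}$ and every $p_1$, we have $\mathrm{Err}\le\Delta$.*

*Proof.* Let $z=x+y$. The function $u\mapsto e^{-z_jQ(u)}$ is nondecreasing and left-continuous, with values in $[0,1]$. It therefore equals $P[a_j<u]$ for some random $a_j\in[0,1]$. Take the $a_j$ independent. Then $\langle\Psi(x),\Psi(y)\rangle=E_a\hat g(a)$ and $k(z)=E_a\mathrm{vol}(a)$. □

For independent rows, the VC bound gives $E\Delta\lesssim\sqrt{d/D}$. For either block construction, we can apply it to the $s$ rows at one fixed position and then average over positions. This gives only
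$$E\Delta\lesssim\sqrt{d/s},\tag{4}$$
which again calls for $D$ of order $d^2$.

To improve on (4), write
$$\bar x=x+1/d,\qquad A(a)=\sum_j\bar a_j=1+\sum_ja_j.$$
Define nested grids
$$\Gamma_r=\{((1+d)^{t/n_r}-1)/d:\ t=0,\dots,n_r\},\qquad n_r=2^r\lceil\ln(1+d)\rceil.$$
Consecutive points $x<x'$ of $\Gamma_r$ satisfy $2^{-r-1}\le\ln(\bar x'/\bar x)\le2^{-r}$.

**Lemma 1.** *Let $0<\epsilon\le1/3$ and $r_*=\lceil\log_2(1/\epsilon)\rceil$. Then*
$$\Delta\le5\epsilon+\max\{|\hat g(a)-\mathrm{vol}(a)|:\ a\in\Gamma_{r_*}^d,\ A(a)\le6\ln(1/\epsilon)\}.$$

*Proof.* Both $\hat g$ and $\mathrm{vol}$ are nonnegative and nonincreasing. If $\sum_ja_j>\ln(1/\epsilon)$, scale $a$ down until equality holds. The new vector has volume at most $\epsilon$, so the old error exceeds the new error by at most $\epsilon$.

Now suppose $\sum_ja_j\le\ln(1/\epsilon)$, and round $a$ down and up to $a^-,a^+\in\Gamma_{r_*}^d$. Then $A(a^\pm)\le6\ln(1/\epsilon)$, and
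$$\mathrm{vol}(a^-)-\mathrm{vol}(a^+)\le2\epsilon\sum_j(a_j^-+1/d)\prod_{t\ne j}(1-a_t^-)\le4\epsilon.$$
The last step uses that $\sum_ja_j^-\prod_{t\ne j}(1-a_t^-)$ is the probability that exactly one of $d$ independent events occurs. Monotonicity finishes the proof. □

For an interval $I\subset[0,1]$, define
$$F_b(I)=\frac1N\sum_t\mathbf 1_I(u_b(t)),\qquad \sigma_b(I)=\max_{\xi\in\mathbb Z_N\setminus\{0\}}\Big|\frac1N\sum_t\mathbf 1_I(u_b(t))e^{-2\pi\mathrm i\xi t/N}\Big|,$$
and let $F_b(x)=F_b([0,x])$. We omit $b$ when discussing one block, and write $\operatorname{av}_b=s^{-1}\sum_b$.

**Lemma 2.** *There is a function $Y\ge1$ of $u$, with $P[Y>y]\le Ce^{-cy}$, such that for all $x$ and $I$,*
$$x/2-Y/d\le F(x)\le Y\bar x,\qquad \sigma(I)\le Y\ln d\,\sqrt{(|I|+1/d)/d}.\tag{5}$$
*Further, let $q=\lceil d^{1/6}\rceil$. For large $d$, the following holds with probability at least $1-d^{-2}$, for all $j\le q$, all distinct $t_1,\dots,t_j\in\mathbb Z_N$ and all $x_1,\dots,x_j\in[0,1]$:*
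$$\Big|\frac1N\sum_i\prod_{l\le j}\mathbf 1\{u(i-t_l)>x_l\}-\prod_{l\le j}(1-x_l)\Big|\le\frac1q.\tag{6}$$

*Proof.* For $n\ge1$, the count $NF(n/N)$ is binomial with mean $n$. It exceeds $yn$ with probability at most $e^{(e-1-y)n}$. It is below $n/2-y$ with probability at most $e^{-y-n/8}$. Summing over $n$ and rounding $x$ proves the bounds on $F$.

Next, let $I$ have endpoints in $N^{-1}\mathbb Z$. The sum defining $\sigma(I)$ has mean zero and variance at most $N|I|$. By Bernstein's inequality, its modulus is $O(y\ln d\sqrt{N|I|+1})$ except with probability $4d^{-y}$, for $y\ge1$. Each grid cell contains $O(y\ln d)$ values of $u$ except with probability $d^{-y}$. Take a union bound over these $O(d^3)$ events, with $y\ge6$. An arbitrary interval differs from a grid interval within two cells, so (5) follows.

For (6), changing one $u(t)$ changes the average by at most $q/N$. McDiarmid's inequality bounds the probability of a deviation above $1/(2q)$ by $2e^{-d/q^4}$. There are $e^{O(q\ln d)}$ choices of shifts and of thresholds in $N^{-1}\mathbb Z$, and $q\ln d=o(d/q^4)$. Passing to arbitrary thresholds by monotonicity costs at most $q/N\le1/(2q)$. □

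Let $g_b(a)$ be the analogue of $\hat g(a)$ within block $b$, so that $\hat g=\operatorname{av}_bg_b$. Let $G_b(a)=E[g_b(a)\mid u_b]$.

Revealing the columns in order of decreasing threshold gives an explicit martingale. Relabel the columns so that $a_1\ge\dots\ge a_d$, breaking ties by the original index. Define
$$f_j(i)=\prod_{t\le j}\mathbf 1\{u(i-h(t))>a_t\},\qquad \rho_j=\frac1N\sum_if_j(i),$$
$$\pi_j=\frac{NF(a_j)}{N-j+1},\qquad \phi_j=\prod_{t>j}(1-\pi_t)_+.$$
Note that $F(a_j)\le\pi_j\le2F(a_j)$.

**Lemma 3.** *Given $u$, the sequence $\phi_j\rho_j$, $j=0,\dots,d$, is a martingale as $h(1),\dots,h(d)$ are revealed. It runs from $G(a)=\phi_0$ to $g(a)=\rho_d$.*

*Proof.* Suppose $f_{j-1}(i)=1$. The $j-1$ values already used in row $i$ all exceed $a_j$. Hence all $NF(a_j)$ values not exceeding $a_j$ are among the $N-j+1$ unused ones, and $f_j(i)=1$ with conditional probability $1-\pi_j$. If $\pi_j>1$, no such row exists. In both cases, the conditional mean of $\rho_j$ is $(1-\pi_j)_+\rho_{j-1}$. □

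This formula lets us control the error due to the weights.

**Lemma 4.** *We have*
$$E\sup_x\frac{|\operatorname{av}_bF_b(x)-x|}{\bar x}\lesssim\sqrt{L/s},\qquad E\sup_a|\operatorname{av}_bG_b(a)-\mathrm{vol}(a)|\lesssim\sqrt{L/s}.$$

*Proof.* Let $\gamma_b,\gamma_{b,j}$ be independent standard Gaussians. For fixed $u_b$ and numbers $\omega_b\ge0$, we claim that
$$E_\gamma\sup_x\frac1{\bar x}\Big|\sum_b\gamma_b\omega_bF_b(x)\Big|\lesssim\Big(L\sum_b\omega_b^2Y_b^2\Big)^{1/2}.\tag{7}$$
On a range $e^\kappa\le d\bar x<e^{\kappa+1}$, consider the vectors $v(x)=(de^{-\kappa}\omega_bF_b(x))_b$. They are nonnegative, increase coordinatewise, and have norm at most $\varrho=e(\sum_b\omega_b^2Y_b^2)^{1/2}$. For $x<x'$, it follows that
$$\|v(x')-v(x)\|^2\le\|v(x')\|^2-\|v(x)\|^2.$$
Thus all $O(\ln d)$ ranges together are covered by $O(\eta^{-2}\ln d)$ balls of radius $\eta\varrho$, for $0<\eta\le1$. Dudley's inequality proves (7). Symmetrization with $\omega_b=1$ then gives the first assertion.

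For the second assertion, it suffices to consider sorted $a$. Restrict to $A\le A(a)<A+1$, where $A\ge1$ is an integer. Then $\bar a_j\le2A/j$. Write
$$G_b(a)=e^{-S_b}\prod_j\chi(\pi_{b,j}),\qquad S_b=\sum_j\pi_{b,j},\qquad \chi(x)=(1-x)_+e^x.$$
On $[0,\infty)$ we have $0\le\chi\le1$, and $|\chi'(x)|\le ex$ for $x\neq1$. By (5),
$$\pi_{b,j}\le4AY_b/j,\qquad e^{-S_b}\le\ell_b:=\min\{1,e^{Y_b-(A-1)/2}\}.$$
Put $\omega_b=AY_b\ell_b$. For two vectors $a,\tilde a$ in this set, Cauchy–Schwarz and $\sum_jj^{-3/2}<\infty$ give
$$|G_b(a)-G_b(\tilde a)|^2\lesssim\omega_b^2\Big(|S_b-\tilde S_b|^2+\sum_jj^{-1/2}|\pi_{b,j}-\tilde\pi_{b,j}|^2\Big).$$
Sudakov–Fernique therefore compares $\sum_b\gamma_bG_b(a)$ with the process
$$\sum_j\frac N{N-j+1}\sum_b(\gamma_b+j^{-1/4}\gamma_{b,j})\,\omega_bF_b(a_j).$$
Apply (7) to each inner sum and use $\sum_j\bar a_j\le2A$. To insert absolute values, use symmetry and the bound $G_b\le\ell_b$ at one fixed vector. We obtain
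$$E\sup_a\Big|\sum_b\gamma_bG_b(a)\Big|\lesssim A^2\sqrt{Ls\,E[\ell_1^2Y_1^4]}\lesssim A^2e^{-cA}\sqrt{Ls},$$
where the last step uses the exponential tail of $Y_1$. Sum over $A$ and symmetrize, noting that $EG_b(a)=\mathrm{vol}(a)$. □

The remaining error comes from the injections. Large thresholds cause large martingale increments, but few columns can have them. We therefore define *layer* $\kappa$ of $a$ as the set of $j$ with $e^\kappa\le d\bar a_j<e^{\kappa+1}$, for integers $0\le\kappa\le\ln(1+d)$. Let $\nu_\kappa$ count the columns in layers $\kappa$ and above, and let $\mu_\kappa=\nu_\kappa e^\kappa/d+e^{-\kappa}$. Summing a geometric series for each column gives
$$\sum_\kappa\mu_\kappa\lesssim A(a).\tag{8}$$

**Theorem 2.** *Permuted circulant features satisfy $E\Delta\lesssim\sqrt{dL/D}$. Moreover, (2) holds, on one event common to all $p_1$.*

*Proof.* Put $\epsilon=\sqrt{L/s}$. Since $\Delta\le1$, we may assume that $\epsilon$ is below a small absolute constant. By (4), we may assume that $d$ is large. Let $r_*$ be as in Lemma 1, and let $T=C_0\ln(1/\epsilon)$ for a large constant $C_0$.

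**Step 1: Fixing the weights.** Call block $b$ *good* if $Y_b\le T$ and, in the case $\epsilon\ge d^{-2}$, it also satisfies (6). A block is bad with probability at most $2\epsilon$. By Markov's inequality, the following all hold with probability at least $3/4$:

- the fraction of bad blocks is $O(\epsilon)$;
- $\operatorname{av}_be^{cY_b}\lesssim1$;
- both suprema in Lemma 4 are $O(\epsilon)$.

Fix such $u_1,\dots,u_s$. Only the injections remain random.

**Step 2: The variance of a chaining increment.** Let $0\le r\le r_*$ and $a\in\Gamma_r^d$, with $A=A(a)\le T$. Order the columns as in Lemma 3. For $r\ge1$, let $a'$ be $a$ rounded up to $\Gamma_{r-1}^d$. It is sorted in the same order, and we mark its quantities with primes. For $r=0$, put $a'=a$ but set all $\phi'_j=0$. The intervals $I_j=(a_j,a'_j]$ satisfy $|I_j|\lesssim2^{-r}\bar a_j$.

Let $\zeta_{b,j}$ be the $j$-th increment of the martingale $\phi_j\rho_j-\phi'_j\rho'_j$ in block $b$. It is the conditionally centered version of
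$$\frac1N\sum_i\Big[(\phi'_jf'_{j-1}-\phi_jf_{j-1})(i)\,\mathbf 1_{[0,a_j]}(u(i-h(j)))+\phi'_jf'_{j-1}(i)\,\mathbf 1_{I_j}(u(i-h(j)))\Big].$$
In particular,
$$|\zeta_{b,j}|\lesssim\min\{1,Y_b\bar a_j\}.\tag{9}$$

Given the past, each value of $h(j)$ has probability at most $2/N$. The conditional variance $V_{b,j}$ is thus at most twice the variance under a uniform shift. Parseval's identity and $0\le\phi'_jf'_{j-1}\le\phi_jf_{j-1}\le1$ give
$$V_{b,j}\lesssim\sigma([0,a_j])^2(\phi_j\rho_{j-1}-\phi'_j\rho'_{j-1})+\sigma(I_j)^2\phi'_j\rho'_{j-1}.\tag{10}$$

Define
$$\tau_j=\min\{\bar a_j^2,\ \bar a_j(\ln d)^2/d\},\qquad \delta_{b,j}=(|I_j|+F_b(I_j))/\bar a_j\lesssim Y_b.$$
From (5) and $\sigma(I)\le F(I)$, we get
$$\sigma([0,a_j])^2\le Y_b^2\tau_j,\qquad \sigma(I_j)^2\lesssim Y_b^2\tau_j\delta_{b,j}.$$
To check the second estimate, note first that $\sigma(I_j)^2\le F(I_j)^2\lesssim Y_b\bar a_j^2\delta_{b,j}$. The bound with the other term of $\tau_j$ follows directly from (5) if $|I_j|\ge1/d$. Otherwise it follows from $\sigma(I_j)^2\lesssim F(I_j)Y_b(\ln d)/d$.

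For $r\ge1$, we have
$$\phi_j\rho_{j-1}-\phi'_j\rho'_{j-1}\le(\phi_j-\phi'_j)+(\rho_{j-1}-\rho'_{j-1})\le2\sum_tF(I_t).$$
Put $y_b=\delta_{b,j}+\sum_t\bar a_t\delta_{b,t}$ if $r\ge1$, and $y_b=1$ if $r=0$. Then (10) yields
$$V_{b,j}\lesssim\tau_jY_b^3\min\{y_b,\phi_j\rho_{j-1}\}\le\tau_jY_b^3y_b^{1/3}(\phi_j\rho_{j-1})^{1/3}.\tag{11}$$
By Step 1 and $2^{-r}\ge\epsilon/2$, we have $\operatorname{av}_b\delta_{b,t}\lesssim2^{-r}$. Hence $\operatorname{av}_by_b\lesssim2^{-r}A$.

One of $\sum_{t<j}a_t$ and $\sum_{t>j}a_t$ is at least $A/2-1$. In the first case,
$$\operatorname{av}_b\rho_{j-1}=\hat g(a_1,\dots,a_{j-1},0,\dots,0)\le e^{1-A/2}+\Delta.$$
In the second case, (5) gives $\phi_j\le\min\{1,e^{Y_b+1-A/4}\}$, so $\operatorname{av}_b\phi_j\lesssim e^{-cA}$ by Step 1. Applying Hölder's inequality to (11), we find that for every realization of the injections,
$$\operatorname{av}_bV_{b,j}\lesssim\tau_jv,\qquad v:=(2^{-r}A)^{1/3}(e^{-cA}+\Delta)^{1/3}.\tag{12}$$

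**Step 3: A union bound for each layer.** Let $S_\kappa$ and $V_\kappa$ be the sums of $\zeta_{b,j}$ and $V_{b,j}$ over good blocks and over columns in layer $\kappa$. By (12),
$$V_\kappa/s\lesssim v\,\mu_\kappa\min\{e^\kappa,\ln^2d\}/d.\tag{13}$$

Given $r$ and $\kappa$, the variables $S_\kappa$ and $V_\kappa$ depend on $a$ only through two pieces of data:

1. the multiset of its values, which determines $A$ and, with the fixed weights, all $\phi_j$ and $\phi'_j$;
2. the original indices and the values of its $\nu_\kappa$ largest entries.

The positions of the smaller entries play no role. The number of multisets is at most $\min\{(d+1)^{|\Gamma_r|},|\Gamma_r|^d\}\le e^{CB_r}$, where
$$B_r=\min\{2^r\ln^2d,\ d(r+L)\}.$$
For $\nu_\kappa=\nu$, the second piece has at most $(ed/\nu)^\nu|\Gamma_r|^\nu$ possibilities. We have $\nu\ln(ed/\nu)\le2\kappa\nu+de^{-2\kappa}$ and $\ln|\Gamma_r|\lesssim r+L$.

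Accordingly, set
$$H=C_1\big(B_r+de^{-\kappa}\mu_\kappa(\kappa+r+L)\big),\qquad \lambda=\lambda_1+\lambda_2,$$
$$\lambda_1=\epsilon A(1+r)^3(1+\kappa/L)\,de^{-\kappa},\qquad \lambda_2=\epsilon(1+r)^2B_r\ln d.$$
These numbers are determined by the same data. Since $B_r\gtrsim r+\ln d$, a large $C_1$ makes the sum of $2e^{-H}$ over all $r$, $\kappa$ and all data at most $1/10$. Reveal the columns in order, and the blocks in turn within each column. By (3), with probability at least $9/10$,
$$|S_\kappa|\le H/\lambda+\lambda e^{\lambda J}V_\kappa\quad\text{for all }r,a,\kappa.\tag{14}$$
Here $J$ is the smallest of the deterministic increment bounds given next.

**Step 4: Summing the layers.** By (9), $J\lesssim Te^\kappa/d$. Since $A,1+r\le T$ and $\epsilon$ is small,
$$\lambda_1J\le C\epsilon T^5(1+\kappa/L)\le(1+\kappa/L)/12.$$
We also have $\lambda_2J\lesssim1$, by considering two cases.

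- If $\epsilon<d^{-2}$, then $J\lesssim1$ and $\lambda_2\lesssim\epsilon dT^4\le\sqrt\epsilon\,T^4\lesssim1$.
- If $\epsilon\ge d^{-2}$, then $T\lesssim\ln d$ and $\lambda_2\lesssim\ln^5d$. For $j\le q$, (6) gives $|\zeta_{b,j}|\le4/q$. For $j>q$, we have $\bar a_j\le T/q$, so (9) gives $|\zeta_{b,j}|\lesssim T^2/q$. Thus $\lambda_2J\lesssim d^{-1/6}\ln^7d\lesssim1$.

Consequently $e^{\lambda J}\lesssim e^{\kappa/(12L)}$.

For the first term in (14), divide the two parts of $H$ by $\lambda_2$ and $\lambda_1$ respectively. Using $s=L/\epsilon^2$ and (8),
$$\sum_\kappa\frac H{\lambda s}\lesssim\frac\epsilon{(1+r)^2}\sum_\kappa\Big(\frac1{\ln d}+\frac{\mu_\kappa}A\Big)\lesssim\frac\epsilon{(1+r)^2}.$$

For the second term, use
$$\min\{1,e^{-\kappa}\ln^2d\}\le e^2e^{-\kappa/(2L)},$$
which follows by treating $\kappa\le4L$ and $\kappa>4L$ separately. With (13), this gives
$$\lambda_1e^{\lambda J}V_\kappa/s\lesssim\epsilon A(1+r)^3v\mu_\kappa.$$
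Next use $e^{\lambda J}\lesssim d^{1/12}$ and $B_r\le(2^r\ln^2d)^{1/6}(d(r+L))^{5/6}$. The resulting factor $d^{-1/12}$ absorbs all powers of $\ln d$, so
$$\lambda_2e^{\lambda J}V_\kappa/s\lesssim\epsilon(1+r)^32^{r/6}v\mu_\kappa.$$
By (8) and (12), these contributions sum over $\kappa$ to at most
$$C\epsilon(1+r)^32^{-r/6}A^{7/3}(e^{-cA}+\Delta)^{1/3}.$$
Hence, for all $r$ and $a$,
$$\frac1s\sum_\kappa|S_\kappa|\lesssim\frac\epsilon{(1+r)^2}\big(1+T^3\Delta^{1/3}\big).\tag{15}$$

**Step 5: Closing the estimate.** Take a vector $a$ from the maximum in Lemma 1, and round it up successively to $\Gamma_{r_*-1}^d,\dots,\Gamma_0^d$. Each resulting vector has $A\le eA(a)\le T$. By Lemma 3, the increments along this chain telescope to $g_b(a)-G_b(a)$.

Sum (15) over $r$. By Step 1, the bad blocks and the difference $\operatorname{av}_bG_b-\mathrm{vol}$ add only $O(\epsilon)$. Thus, with probability greater than $1/2$,
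$$\Delta\le C\epsilon+C\epsilon T^3\Delta^{1/3}.$$
Young's inequality gives $\Delta\lesssim\epsilon+(\epsilon T^3)^{3/2}\lesssim\epsilon$.

Replacing one block changes $\Delta$ by at most $1/s$. By McDiarmid's inequality, each tail of $\Delta-E\Delta$ beyond $t$ has probability at most $e^{-2st^2}=e^{-t^2D/d}$. The lower tail at $t=s^{-1/2}$ shows that $E\Delta\lesssim\epsilon$. The upper tail and Theorem 1 give (2). □

The factor $L$ can be moved from the dimension to the cost.

**Corollary 1.** *For every $D\ge d$, there are $D$ unbiased Laplace features with $E\,\mathrm{Err}\lesssim\sqrt{d/D}$ that need $O(DL\log d)$ time and $O(DL)$ memory.*

*Proof.* Draw $\lceil LD/d\rceil$ blocks, and retain $D$ of their rows, sampled uniformly with replacement. Theorem 2 bounds the discrepancy of the full set of rows. The VC bound, applied to the uniform distribution on that set, bounds the additional error. □

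## 5 Comparison with Alternating Circulant Features

### 5.1 Upper Bound for the Alternating Features

Lemma 3 has no direct counterpart for alternating features. Its failure produces a drift, which can be controlled when $m$ is large.

**Theorem 3.** *Let $m\ge2$, $D=sd$ and $\Lambda=\ln(mD)$. Alternating circulant features satisfy*
$$E\,\mathrm{Err}\le E\Delta\lesssim\sqrt{\frac{d\Lambda^5}D}+\sqrt{\frac{\ln^3m}m}.$$

*Proof.* Call the right side $\epsilon$. We may assume it is small. Put $T=\ln(1/\epsilon)\le\ln m$, and consider the vectors $a$ in Lemma 1. Each exceptional event below has probability $O(1/s)$, which contributes $O(\epsilon)$ to $E\Delta$.

Block $b$ now uses uniform arrays $u_{b,1},\dots,u_{b,m}$ on $\mathbb Z_d$. Sort the columns by threshold, and let $h(j)$ be the original index of column $j$. As before, let $f_j(i)$ indicate that row $i$ passes the first $j$ thresholds, and let $\rho_j$ be its average. Put
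$$\theta_j(i)=\frac1m\sum_l\mathbf 1\{u_l(i-h(j))\le a_j\}.$$
Given the arrays, reveal the matrix chosen by each column in order. Then
$$\rho_j-(1-a_j)\rho_{j-1}=\zeta_j-\operatorname{av}_i\big[f_{j-1}(i)(\theta_j(i)-a_j)\big],$$
where the $\zeta_j$ are martingale differences.

Multiplying by $\prod_{t>j}(1-a_t)$ and summing over $j$ gives $g(a)-\mathrm{vol}(a)$. These multipliers are monotone, lie in $[0,1]$, and do not depend on $b$. Also, $f_j(i)$ is a nonincreasing zero-one sequence in $j$. Abel summation therefore yields
$$|\hat g(a)-\mathrm{vol}(a)|\le2\max_n\Big|\operatorname{av}_b\sum_{j\le n}\zeta_{b,j}\Big|+2\operatorname{av}_{b,i}\max_n\Big|\sum_{j\le n}(\theta_{b,j}(i)-a_j)\Big|.\tag{16}$$

*The martingale term.* By the Chernoff bound, every array has $O(d\Lambda\bar x)$ values at most $x$, for every $x\in\Gamma_{r_*}$. Thus $|\zeta_{b,j}|\lesssim\Lambda e^\kappa/d$ in layer $\kappa$.

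An initial part of that layer ending at rank $n\le\nu_\kappa$ is determined by $n$ indices and values, giving $e^{O(n\Lambda)}$ choices. Azuma's inequality and a union bound show that its averaged sum is $O(\Lambda^{3/2}\mu_\kappa/\sqrt s)$. By (8), the first term of (16) is $O(T\Lambda^{3/2}/\sqrt s)=O(\epsilon)$.

*The drift term.* The grid has $O(\Lambda/\epsilon)$ cells $I$, each of length at least $\epsilon/(4d)$. For $\xi\in\mathbb Z_d$, define a vector $y_b(\xi)$ with coordinates
$$y_{b,I}(\xi)=(md|I|)^{-1/2}\sum_{l,t}\big(\mathbf 1_I(u_{b,l}(t))-|I|\big)e^{-2\pi\mathrm i\xi t/d}.$$
The cells are disjoint, so $E[y_b(\xi)y_b(\xi)^*]\preceq\mathrm{Id}$. Since $md|I|\gtrsim1$, Bernstein's inequality gives $\|y_b(\xi)\|^2\lesssim\Lambda^3/\epsilon$ for all $b$ and $\xi$. Apply the matrix Chernoff bound after replacing any vector that violates this estimate by zero. As $s\epsilon\ge\Lambda^5$, we obtain
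$$\|\operatorname{av}_by_b(\xi)y_b(\xi)^*\|\lesssim1\quad\text{for all }\xi.$$

For any set $\mathcal J$ of columns, let $\psi_I$ be the indicator of $\{h(j):j\in\mathcal J,\ I\subset[0,a_j]\}$. Let $\hat\psi_I$ be its unnormalized Fourier transform. Parseval's identity gives
$$\begin{aligned}\operatorname{av}_{b,i}\Big|\sum_{j\in\mathcal J}(\theta_{b,j}(i)-a_j)\Big|^2&=\frac1{md}\sum_\xi\operatorname{av}_b\Big|\sum_I\sqrt{|I|}\,y_{b,I}(\xi)\hat\psi_I(\xi)\Big|^2\\&\lesssim\frac1m\sum_I|I|\sum_t\psi_I(t)=\frac1m\sum_{j\in\mathcal J}a_j.\end{aligned}\tag{17}$$

Split the ordered columns into $O(T/\epsilon)$ runs, each either a single column or of total threshold at most $\epsilon$. Because $\theta_{b,j}\ge0$, restricting the second maximum in (16) to run endpoints changes it by at most $\epsilon$.

Every initial union of runs uses at most one dyadic group of runs from each of $O(T)$ levels. By (17), the mean squares on one level sum to $O(T/m)$. The drift term is therefore $O(\epsilon+\sqrt{T^3/m})=O(\epsilon)$. Lemma 1 completes the proof. □

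### 5.2 Lower Bounds

The next theorem uses the classical pigeonhole obstruction to expansion of abelian Cayley graphs with few generators (see Alon and Roichman 1994).

**Theorem 4.** *Let $k(z)=\exp(-\sum_j\sqrt{z_j})$, and let $d$ be large.*

*(a) For permuted features, $E\,\mathrm{Err}\ge1/4$ if $D\le cd\ln\ln d$. This remains true for any choice of the injections.*

*(b) For alternating features, $E\,\mathrm{Err}\ge1/4$ if $mD\le cd\ln d$.*

*(c) For permuted features, $E\,\mathrm{Err}\ge c\sqrt{d/D}$ for every $D=2sd$.*

*Proof.* The weight density is $(2\sqrt\pi)^{-1}w^{-3/2}e^{-1/(4w)}$. Hence $P[w>\tau]\le\tau^{-1/2}$ and $E[w\mathbf 1\{w\le\tau\}]\le\sqrt\tau$.

Let $n$ be the order of the circulants, and call a weight *large* if it exceeds $(n/K)^2$. A circulant has at most $K$ large generating weights in expectation. Take $K=(\log_{10}n)/20$ in (a), and $K=10^4$ in (b).

If $B\subset\mathbb Z_n$ and $10^{|B|}<n$, the pigeonhole principle gives $\xi\ne0$ such that $\xi t/n$ is within $1/10$ of an integer for all $t\in B$. We apply this to the positions of the large weights.

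- In (a), Markov's inequality shows that each block has such a frequency $\xi_b$ with probability at least $0.95$. Call these blocks successful. There is a set $\mathcal J$ of at least $10^{-s}d$ columns such that, in each successful block, the points $\xi_bh_b(j)/n$ for $j\in\mathcal J$ lie in one arc of length $1/10$ modulo one.
- In (b), for small $c$, one frequency $\xi$ works for all $ms$ circulants with probability at least $0.95$. In that event, call all blocks successful, and choose $|\mathcal J|\ge d/10$ columns with $\xi j/n$ in one such arc. Otherwise let $\mathcal J$ contain all columns.

In a successful block with frequency $\xi$, row $i$ can have a large weight in $\mathcal J$ only if $\xi i/n$ lies in a fixed arc of length $3/10$. These values are uniformly distributed over $n'\ge2$ equally spaced points. The arc contains at most $\lfloor3n'/10\rfloor+1\le n'/2$ of them. So at least half of the rows have no large weight in $\mathcal J$.

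Take $z=4|\mathcal J|^{-2}\mathbf 1_{\mathcal J}$ and $x=y=z/2$, so that $k(z)=e^{-2}$. Bound the contribution of the small weights to $Wz$ by summing over all columns. Its expected row average is at most $8\cdot100^s/K$ in (a), and at most $400/K$ in (b). For small $c$ and large $d$, both are at most $0.05$. Since $e^{-t}\ge1-t$,
$$E\,\mathrm{Err}\ge0.95/2-0.05-e^{-2}>1/4.$$

For (c), take $z=d^{-2}(1,\dots,1)$, so that $k(z)=e^{-1}$. The sum of the $2d$ generating weights of a block is distributed as $4d^2w$. The block estimate is therefore at least $e^{-1/2}$ with probability at least $P[w\le1/8]>0$, and its variance is at least $c$.

The sum $X$ of the $s$ centered block estimates has $EX^2\ge cs$ and $EX^4\le3s^2$. By Hölder's inequality, $E|X|\ge(EX^2)^{3/2}(EX^4)^{-1/2}\gtrsim\sqrt s$. Dividing by $s$ proves the claim. □

## 6 Conclusion

Permuted circulant features reduce the dimension needed for fast uniform approximation of product semigroup kernels from order $d^2$ to order $d\log\log d$. They keep exact weight marginals, $O(D\log d)$ time and $O(D)$ memory, and they need no restriction on the inputs or on the tails of the weights.

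For this construction, the dependence on $d$ at small constant error and the dependence on $\epsilon$ at fixed large $d$ are both sharp. We have not shown that the factors $\log\log d$ and $\epsilon^{-2}$ must multiply. For the unmodified alternating features with $m=2$, the dimension needed at small constant error lies between orders $d\log d$ and $d^2$, and we have not determined it. Our results are theoretical, and we report no experiments.
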